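# One Quantizer for All Divergence Frontiers: Instance Optimality, Small Sets, and Le Cam Deficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divergence frontiers of generative models are computed after quantization, and the existing error bound lets the quantizer depend on the pair being compared. We study quantizers that must serve a whole convex family of models. Suppose that every weighted list of comparisons has its own $k$-cell partition that loses at most $\epsilon$ of the frontier integral on average. We show that one randomized quantizer with $2k$ levels then loses at most $\epsilon\,\mathrm{polylog}(k/\epsilon)$ on every comparison. The analogous statement holds for all statistical decision problems with a factor $O(\log^2k)$, and there a factor of order $\log k/\log\log k$ is necessary. No bound depends on the number of models or on the size of the sample space. The proofs rest on a new quantitative small-set theorem for Markov chains.

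## 1 Introduction

A generative model can fail by producing implausible samples or by missing part of the target distribution. The divergence frontiers of Djolonga et al. [2] record both failures in one curve, and they underlie the MAUVE score [3]. In practice, the samples are first quantized to $k$ levels and the curve is computed from the two histograms.

Liu et al. [1] split the error of this procedure into a statistical part and a quantization part. They bound the latter by $C/k$, using a partition built from the likelihood ratio of the two distributions. That ratio is unknown, and it changes from one model to the next. An evaluator knows at most a *family* containing the target and the candidate models, and needs a quantizer that works throughout it.

No rate can hold for all families. If every distribution is allowed, merging any two points erases the difference between two point masses. A useful guarantee must therefore be relative to what the given family permits. We ask three questions. (a) How much is lost by fixing the quantizer before knowing which comparisons will be made? (b) Can the required level be computed, and a good quantizer constructed? (c) Can one quantizer also serve every other decision based on a sample?

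For every convex family, we show that *one extra bit* makes a single quantizer as good, up to logarithmic factors, as tailored quantizers are on the hardest list of comparisons. The optimal error is determined by a convex program, to the same precision. For decision problems we obtain a sharper bound, and the family need not be convex.

**Outline.** Sec. 2 defines the tailored and universal errors. Sec. 3 compares them for the frontier integral and states the small-set theorem. Sec. 4 treats decision problems and gives a lower bound. Sec. 5 contains two examples.

**Related work.** The statistical error on a finite alphabet is studied in [1, 3], and minimax rates for several divergences are given in [4]. We use the bound of [1] as it stands.

Quantization for a *single* objective is much better understood than for many objectives. Kartowsky and Tal [5] attain the optimal worst-case order $k^{-2/(m-1)}$ for one mutual information among $m$ distributions. Multiplicative guarantees appear in [6, 7], and sharp asymptotics for one Bregman divergence in [8]. These results fix the objective, and those for many distributions depend on their number or on the dimension. The error uniformly over all decision problems is Le Cam's deficiency [9]. We know of no earlier dimension-free comparison between its optimum and the tailored optimum.

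The minimax theorem turns tailored quantizers into a random quantizer with a public seed. The difficulty is to remove the seed. Newman's sampling argument [10] requires a union bound, here over all objectives. For general channels, shared randomness cannot be removed at a small cost in communication [11]. We exploit the fact that our channels can be *iterated*.

The existence of small sets goes back to Doeblin; see [12, 13]. Our proof quantifies their idea of composing two transitions that are positive on most of a rectangle. We find the rectangles by the entropy method for random walks [14, 15]. The greedy selection of cells resembles the rounding of Lin and Vitter [16].

**Notation.** The sample space $\mathcal X$ is finite, of arbitrary size; Appx. E covers general spaces. A kernel $T$ is a row-stochastic matrix with rows $T_x$. We write $\|P-Q\|=\frac12\sum|P-Q|$ and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The letter $C$ denotes absolute constants. The *size* of a kernel is
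$$\nu(T)=\sum_y\max_xT(x,y),$$
the exponential of its maximal leakage [17]. The size is convex in $T$, is at most the number of outputs, and satisfies $\nu(EK)\le\nu(E)$.

## 2 Divergence frontiers and their quantization

**Frontiers and their summary.** Let $R_\lambda=\lambda P+(1-\lambda)Q$. The divergence frontier is the curve
$$\mathcal F_\lambda(P,Q)=\big(\mathrm{KL}(P\|R_\lambda),\mathrm{KL}(Q\|R_\lambda)\big),\qquad\lambda\in(0,1).$$
The frontier integral of [1] is
$$\mathrm{FI}(P,Q)=2\int_0^1\big[\lambda\,\mathrm{KL}(P\|R_\lambda)+(1-\lambda)\,\mathrm{KL}(Q\|R_\lambda)\big]\,d\lambda\in[0,1].$$

**Quantizers.** A *$k$-level quantizer* is a kernel $E$ from $\mathcal X$ to a set of at most $k$ labels. It is applied independently to each sample, and only the label is kept. Partitions are the deterministic quantizers. The quantization error is
$$\Delta_{\rm FI}(E;P,Q)=\mathrm{FI}(P,Q)-\mathrm{FI}(PE,QE)\ge0.$$

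**Tailored and universal errors.** Fix a family $\mathcal M$ of distributions. A *benchmark* is a finitely supported distribution $\pi$ on $\mathcal M\times\mathcal M$. Define
$$\tau_k=\sup_\pi\min_E\ \mathbb E_{(P,Q)\sim\pi}\,\Delta_{\rm FI}(E;P,Q),\qquad \delta_k=\min_E\sup_{P,Q\in\mathcal M}\Delta_{\rm FI}(E;P,Q),$$
where $E$ ranges over $k$-level quantizers. In $\tau_k$ the quantizer is chosen with full knowledge of the benchmark. It may be taken to be a partition, since the error is concave in $E$. In $\delta_k$ the quantizer is chosen first. Clearly $\tau_k\le\delta_k$. The minimax theorem does not give the reverse inequality, because the error is not convex in $E$.

## 3 Main results

We state the results and the ideas behind them here. Complete proofs are in the Appendix.

**Upper bound for the universal error.**

**Theorem 1.** *Let $\mathcal M$ be convex, $k\ge1$ and $\epsilon\in(0,1/2]$. Assume that $\tau_k\le\epsilon$.*

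*(a) It holds that $\delta_{2k}\le C\epsilon\log^6(k/\epsilon)$.*

*(b) There is a partition into at most $Ck\log(1/\epsilon)$ cells whose error is at most $C\epsilon\log^7(k/\epsilon)$ for all $P,Q\in\mathcal M$.*

Convexity is the only structural assumption. It says that mixtures of models, which already define the frontier, may themselves be compared.

The same quantizer controls the whole curve. Let $\hat P_n,\hat Q_n$ be the histograms of $n\ge3$ quantized samples from each of $P$ and $Q$.

**Corollary 2.** *With the quantizer of Theorem 1(a), all $P,Q\in\mathcal M$ satisfy*
$$\mathbb E\big|\mathrm{FI}(\hat P_n,\hat Q_n)-\mathrm{FI}(P,Q)\big|\le C\Big[\epsilon\log^6(k/\epsilon)+\big(\sqrt{k/n}+k/n\big)\log n\Big].$$
*For $\lambda_0\in(0,1/2)$, the same bound with $C/\lambda_0$ in place of $C$ holds for*
$$\mathbb E\sup_{\lambda\in[\lambda_0,1-\lambda_0]}\|\mathcal F_\lambda(\hat P_n,\hat Q_n)-\mathcal F_\lambda(P,Q)\|_1.$$

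**A convex program for the quantization level.** For a kernel $T$ on $\mathcal X$, measure the failure of detailed balance by
$$\Gamma(P,T)=\sum_{x,y}\Big(\sqrt{P(x)T(x,y)}-\sqrt{P(y)T(y,x)}\Big)^2 .$$
This is convex in $T$, so
$$\gamma_k=\min_{\nu(T)\le k}\ \sup_{P\in\mathcal M}\Gamma(P,T)$$
is the value of a convex program.

**Proposition 3.** *(a) Under the assumptions of Theorem 1, $\gamma_k\le C\epsilon\log(k/\epsilon)$.*

*(b) For every family, $\delta_{2k}\le C\log^4(2k)\,\gamma_k\log(2+1/\gamma_k)$.*

Thus $\gamma_k$ determines both errors up to one bit and logarithmic factors. It gives a lower bound valid for every quantizer, and its minimizer can be rounded to a good quantizer.

**Small sets.** A kernel of size $k$ can have rank far above $k$, so it need not factor through few labels. The rounding relies on the next theorem, which shows that a few iterations produce a component that does factor. An *average of order $s$* is a convex combination of $I,T,\dots,T^s$.

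**Theorem 4.** *Let $T$ be a kernel on $\mathcal X$ with $\nu(T)\le k$, and let $a=\lceil1600\log(2k)\rceil$. There are an average $M$ of order $2a^2$, fewer than $2k$ disjoint sets $S_j$, and distributions $\kappa_j$ such that:*

*(a) $M_x\ge\kappa_j/2$ for every $j$ and every $x\in S_j$;*

*(b) $\mu(\bigcup_jS_j)\ge1/4$ for every distribution $\mu$ with $\|\mu T-\mu\|\le a^{-2}$.*

*Moreover, there are an average $L$ of order $3a^2$, a $2k$-level quantizer $E$, and a kernel $K$ with*
$$L\ge\tfrac18EK\quad\text{entrywise.}\tag{1}$$

The chain need not be reversible or irreducible. The idea is that its state carries at most $\log k$ nats about its past. A typical single step is therefore nearly forgotten after $O(\log k)$ steps. That whole stretch is in turn nearly forgotten after $O(\log^2k)$ steps. Composing these two approximate statements gives the exact inequality (a). Exactness is essential, since any additive error could swamp a small $\epsilon$.

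## 4 Towards all decision problems

**Generalization to many distributions.** A *decision problem* consists of $\mathbf P=(P_1,\dots,P_m)\in\mathcal M^m$ for some $m$, a prior $\pi$ on $\{1,\dots,m\}$, and a finite set $\mathcal U\subset[0,1]^m$ of utility vectors. Its value is
$$D(\mathbf P)=\sum_x\max_{u\in\mathcal U}\sum_i\pi_iu_iP_i(x).$$
This is an $f$-divergence of several distributions [18]. Examples include the Bayes accuracy of identifying which model produced a sample, and every weighted binary test between two models.

Let $\Delta(E;\mathbf P)=D(\mathbf P)-D(\mathbf PE)$. With suprema over all decision problems, set
$$\tau_k^*=\sup\min_E\Delta(E;\mathbf P),\qquad\delta_k^*=\min_E\sup\Delta(E;\mathbf P).$$
Then $\delta_k^*$ is the smallest Le Cam deficiency of a $k$-level quantizer. The corresponding relaxation is
$$\beta_k=\min_{\nu(T)\le k}\ \sup_{P\in\mathcal M}\|PT-P\|.$$

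**Theorem 5.** *Let $\mathcal M$ be any family and $k\ge1$.*

*(a) It holds that $\beta_k\le\tau_k^*\le\delta_k^*$ and*
$$\delta^*_{2k}\le C\min\Big\{\beta_k\log^2(2k),\ \big(\beta_k\log(2k)\big)^{1/3}\Big\}.$$

*(b) If $\tau_k^*\le\epsilon$ with $\epsilon\in(0,1/2]$, there is a partition into at most $Ck\log(1/\epsilon)$ cells whose error in every decision problem is at most $C\epsilon\log^2(2k)\log(1/\epsilon)$.*

For a finite family, $\beta_k$ is a linear program. The rounding uses only matrix products and greedy selection. Hence a $2k$-level quantizer within a factor $C\log^2(2k)$ of the best $k$-level one can be found in time polynomial in the description of $\mathcal M$.

**Lower bound.** The multiplicative factor must grow with $k$, even if many extra bits are allowed.

**Theorem 6.** *For every integer $b\ge1$, there are arbitrarily large $k$ and finite families such that*
$$\tau_k^*\le C\,\frac{\log(b\log k)}{\log k}\qquad\text{and}\qquad\delta^*_{bk}\ge\frac12 .$$

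Together, the two theorems locate the threshold for asymptotic sufficiency up to a factor $\log\log k$. Along any sequence of families, $\tau_k^*=o(1/\log k)$ forces $\delta^*_{2k}\to0$, while $\tau_k^*=O(\log\log k/\log k)$ does not.

## 5 Examples

**Ensembles of partitions.** Consider any random $k$-cell partition, obtained for instance from random projections or from restarts of $k$-means on a reference corpus. Suppose its expected error is at most $\epsilon$ for each pair in a convex family. Then $\tau_k\le\epsilon$. Theorem 1 replaces the entire ensemble by one quantizer with $2k$ levels.

**Smoothness on an arbitrary graph.** Let $T_t=e^{t\mathcal L}$ be a Markov semigroup that is reversible with respect to a distribution $\mu>0$. Let $\mathcal M$ consist of the distributions $P=g^2\mu$ with $g\ge0$ and $\langle g,-\mathcal Lg\rangle_\mu\le1$. Then
$$\Gamma(P,T_t)=2\langle g,(I-T_t)g\rangle_\mu\le2t.$$
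Suppose that $T_t(x,y)\le c_0t^{-d/2}\mu(y)$ for $t\le1$. For $k\ge c_0$, take $t=(c_0/k)^{2/d}$, so that $\nu(T_t)\le k$. Proposition 3(b) gives $\delta_{2k}=O_{c_0,d}(k^{-2/d}\log^5(2k))$. This requires no metric, volume doubling or local Poincaré inequality.

## 6 Conclusion

We have shown that, family by family, universal and tailored quantization have the same worst-case error up to one bit and logarithmic factors. For decision problems, the optimal factor lies between $\log k/\log\log k$ and $\log^2k$. We have not closed this gap, and we do not know whether any growing factor is needed for the frontier integral alone. Our constants are large, and the construction requires an explicit description of the family. Learning such a quantizer from samples remains open.

# Appendix

## A Properties of the quantization error

All our divergences have the form $D(\mathbf P)=\sum_x\psi(\mathbf P(x))$, where $\psi$ is convex and positively homogeneous. For the frontier integral, [1] shows that
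$$\psi(p,q)=\frac{p+q}2-\frac{pq}{p-q}\log\frac pq\in\Big[0,\frac{p+q}2\Big].$$
For the Jensen–Shannon divergence, $\psi(p,q)=\frac p2\log\frac{2p}{p+q}+\frac q2\log\frac{2q}{p+q}$. These formulas also apply to measures of mass at most one. We allow such measures in Appxs. A, C and D, because Appx. E needs them.

**Lemma 7.** *For any such divergence:*

*(a) if $L\ge cEK$ entrywise for kernels $L,E,K$ and $c\in(0,1)$, then $c\,\Delta(E;\mathbf P)\le\Delta(L;\mathbf P)$;*

*(b) $\Delta(E;\mathbf P1_U)\le\Delta(E;\mathbf P)$ for every $U\subset\mathcal X$.*

*Proof.* Subadditivity of $\psi$ gives the data processing inequality. For (a), write $L=cEK+(1-c)L'$ with $L'$ a kernel. Then $D(\mathbf PL)\le cD(\mathbf PE)+(1-c)D(\mathbf P)$. For (b), use $D(\mathbf PE)\le D((\mathbf P1_U)E)+D(\mathbf P1_{U^c})$. ∎

**Lemma 8.** *Let $\Delta_\lambda$ be the quantization error of $\mathrm{KL}(P\|R_\lambda)$. Then*
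$$\tfrac23\Delta_{\rm JS}\le\Delta_{\rm FI}\le4\Delta_{\rm JS},\qquad0\le\Delta_\lambda\le3\Delta_{\rm FI}/\lambda.$$

*Proof.* If two generators satisfy $f''\le cg''$, then data processing for the convex function $cg-f$ gives $\Delta_f\le c\Delta_g$. With $\bar\lambda=1-\lambda$, the three generators satisfy
$$f_{\rm JS}''=\frac1{2t(1+t)},\qquad f_{\rm FI}''=\int_0^1\frac{2\lambda\bar\lambda\,d\lambda}{t(\lambda t+\bar\lambda)},\qquad f_\lambda''=\frac{\bar\lambda^2}{t(\lambda t+\bar\lambda)^2}.$$
We have $\max\{\bar\lambda,\lambda\bar\lambda(1+t)\}\le\lambda t+\bar\lambda\le1+t$. Hence $t(1+t)f''_{\rm FI}\in[1/3,2]$ and $t(1+t)f_\lambda''\le1/\lambda$. ∎

## B Small sets

Fix an integer $a\ge1$. For a kernel $W$ on $\mathcal X$, put
$$\bar W=\frac1a\sum_{j=1}^aW^j,\qquad e_W(w)=\sum_xW(w,x)\,\big\|\bar W_x-(W\bar W)_w\big\| .$$

**Lemma 9 (Forgetting).** *If $\nu(W)\le k$, then every distribution $\mu$ satisfies*
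$$(\mu e_W)^2\le\tfrac12\big(a^{-1}+\|\mu W-\mu\|\big)\log k.$$

*Proof.* Let $\rho(y)=\max_xW(x,y)/\nu(W)$. For $j\ge1$ we have $W^j_x\le k\rho$, so $h_j(x):=\mathrm{KL}(W_x^j\|\rho)$ lies in $[0,\log k]$. Since $W_w^{j+1}=\sum_xW(w,x)W_x^j$,
$$\sum_xW(w,x)\,\mathrm{KL}(W_x^j\|W_w^{j+1})=(Wh_j)(w)-h_{j+1}(w).$$
The $\mu$-average of the right side is at most $\mu h_j-\mu h_{j+1}+\|\mu W-\mu\|\log k$. Averaging over $j=1,\dots,a$ and telescoping gives at most $(a^{-1}+\|\mu W-\mu\|)\log k$.

Finally, $\|\bar W_x-(W\bar W)_w\|\le a^{-1}\sum_j\|W_x^j-W_w^{j+1}\|$. The claim follows from Jensen's inequality and Pinsker's inequality $\|P-Q\|^2\le\frac12\mathrm{KL}(P\|Q)$. ∎

**Lemma 10 (Covering).** *Let $\nu(T)\le k$, $A=\bar T$, $\alpha>0$ and $\mathcal W\subset\mathcal X$. Put*
$$G_w=\{x:\|A_x-(TA)_w\|\le\alpha\}.$$
*There are fewer than $2k$ disjoint sets $S_j\subset G_{w_j}$, with $w_j\in\mathcal W$, whose union $S$ satisfies*
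$$T(w,S)\ge\tfrac12-e_T(w)/\alpha\qquad\text{for all }w\in\mathcal W.$$

*Proof.* The measure $r(y)=\max_xT(x,y)$ has mass at most $k$. Start from $S=\emptyset$. While some $w\in\mathcal W$ has $r(G_w\setminus S)>1/2$, add $G_w\setminus S$ as a new cell. This happens fewer than $2k$ times. At the end, $T(w,G_w\setminus S)\le1/2$ for all $w\in\mathcal W$. Markov's inequality gives $T(w,G_w)\ge1-e_T(w)/\alpha$. ∎

*Proof of Theorem 4.* Let $A=\bar T$, $W=TA$, $B=\bar W$ and $M=AB$. Then $\nu(W)\le k$. The kernel $W$ is an average of order $a+1$, and $M$ is an average of order $a(a+2)\le2a^2$. Apply Lemma 10 with $\alpha=1/4$ and $\mathcal W=\{w:e_W(w)\le1/4\}$.

*Part (a).* Fix $w\in\mathcal W$ and let $\xi=(WB)_w$. For each $y$, the function $z\mapsto\min\{B(z,y),\xi(y)\}$ takes values in $[0,\xi(y)]$. Every $x\in G_w$ has $\|A_x-W_w\|\le1/4$. Hence
$$
\begin{aligned}
M(x,y)&\ge\sum_zA(x,z)\min\{B(z,y),\xi(y)\}\\
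&\ge\sum_zW(w,z)\min\{B(z,y),\xi(y)\}-\tfrac14\xi(y)=:g_w(y).
\end{aligned}
$$
The function $g_w$ does not depend on $x$, and
$$\sum_yg_w(y)=1-e_W(w)-\tfrac14\ge\tfrac12.$$
Take $\kappa_j$ to be the normalized positive part of $g_{w_j}$.

*Part (b).* For every $w\in\mathcal X$,
$$T(w,S)\ge\tfrac12-4e_T(w)-4e_W(w).$$
This follows from Lemma 10 on $\mathcal W$, and the right side is negative elsewhere.

Let $\|\mu T-\mu\|\le a^{-2}$. Since $\|\mu T^t-\mu\|\le t\|\mu T-\mu\|$, we have $\|\mu W-\mu\|\le2/a$. Lemma 9 gives
$$\mu e_T\le\sqrt{\log k/a}\le0.025,\qquad\mu e_W\le\sqrt{3\log k/(2a)}\le0.031.$$
Therefore $\mu(S)\ge(\mu T)(S)-a^{-2}\ge0.276-a^{-2}\ge1/4$.

*Inequality (1).* Let $N=a^{-2}\sum_{t=0}^{a^2-1}T^t$. Each row satisfies $\|N_xT-N_x\|\le a^{-2}$, so $N(x,S)\ge1/4$ by (b). Put
$$E(x,j)=\frac{N(x,S_j)}{N(x,S)},\qquad K_j=\kappa_j,\qquad L=NM.$$
Then $L_x\ge\frac12\sum_jN(x,S_j)\kappa_j\ge\frac18(EK)_x$. ∎

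## C Frontier integral: universal error

### C.1 From tailored partitions to detailed balance

*Proof of Proposition 3(a).* By Lemma 14, there is a random $k$-cell partition whose expected error is at most $\epsilon$ for every pair in $\mathcal M$. Let $E$ be the kernel that outputs both the partition and the cell containing $x$. Then $\nu(E)\le k$. By homogeneity, the error of $E$ equals that expected error. Lemma 8 gives
$$\Delta_{\rm JS}(E;P,Q)\le2\epsilon\qquad\text{for all }P,Q\in\mathcal M.\tag{2}$$

Let $P$ be drawn from a finitely supported distribution on $\mathcal M$. By Lemma 14 again, it suffices to find $T$ with $\nu(T)\le k$ and $\mathbb E\,\Gamma(P,T)\le C\epsilon\log(k/\epsilon)$.

Let $\bar P=\mathbb EP\in\mathcal M$ and $\omega(x,z)=\bar P(x)E(x,z)$. Let $K(z,x)=\omega(x,z)/(\bar PE)(z)$, with $K_z$ arbitrary when the denominator vanishes. The kernel $T=EK$ has size at most $k$ and is reversible with respect to $\bar P$.

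Write $f(x)=P(x)/\bar P(x)$ and $g(z)=(PE)(z)/(\bar PE)(z)$. Let $\|\cdot\|_\omega$ be the $L^2(\omega)$ norm. Comparing both endpoints of a transition with its intermediate label gives
$$\Gamma(P,T)=\sum_{x,y}\bar P(x)T(x,y)\big(\sqrt{f(x)}-\sqrt{f(y)}\big)^2\le4\|\sqrt f-\sqrt g\|_\omega^2.\tag{3}$$

Draw $m=2^J$ independent copies $P_i$ of $P$, with ratios $f_i,g_i$. Denote their averages by $\hat P,\hat f,\hat g$. Place the $P_i$ at the leaves of a complete binary tree, and at each internal node place the average of its children. All these measures lie in $\mathcal M$.

The quantity $m^{-1}\sum_{i,x}P_i(x)\log(P_i(x)/\hat P(x))$ telescopes into $J$ terms, one for each level. Each term is an average of Jensen–Shannon divergences between siblings. By (2), the quantization error of this quantity satisfies
$$\frac1m\sum_i\int f_i\log\frac{f_i}{g_i\hat f/\hat g}\,d\omega\le2J\epsilon .$$
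Where $\hat g=0$, all the ratios vanish $\omega$-almost everywhere, and we set $g_i\hat f/\hat g=0$.

The left side is a KL divergence between measures of equal mass, so it dominates their squared Hellinger distance. Also,
$$\frac1m\sum_i\Big\|\sqrt{g_i\hat f/\hat g}-\sqrt{g_i}\Big\|_\omega^2=\Big\|\sqrt{\hat f}-\sqrt{\hat g}\Big\|_\omega^2\le4H^2(\hat P,\bar P).$$
The last step compares both square roots with $1$ and uses data processing. Consequently,
$$\mathbb E\|\sqrt f-\sqrt g\|^2_\omega\le4J\epsilon+8\,\mathbb EH^2(\hat P,\bar P).\tag{4}$$

By (2) and Lemma 15(a), $H^2(\hat P,\bar P)\le C\big(\epsilon+H^2(\hat PE,\bar PE)\big)$. Since $(PE)(z)\le\max_xE(x,z)$,
$$\mathbb EH^2(\hat PE,\bar PE)\le\sum_z\frac{\operatorname{Var}[(\hat PE)(z)]}{(\bar PE)(z)}\le\frac1m\sum_z\frac{\mathbb E[(PE)(z)^2]}{(\bar PE)(z)}\le\frac km .$$
Take $J=\lceil\log_2(k/\epsilon)\rceil$ and combine this with (3) and (4). ∎

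### C.2 From detailed balance to a quantizer

**Lemma 11.** *If $L$ is an average of order $s$, then $\Gamma(P,L)\le s^2\,\Gamma(P,T)$.*

*Proof.* By convexity, assume that $L=T^t$ with $t\le s$. For $0\le j\le t$, define a measure on paths by
$$\Lambda_j(x_0,\dots,x_t)=P(x_j)\prod_{i=0}^{j-1}T(x_{i+1},x_i)\prod_{i=j}^{t-1}T(x_i,x_{i+1}).$$
Summing out the common factors gives $H^2(\Lambda_j,\Lambda_{j+1})=\Gamma(P,T)$. The triangle inequality gives $H^2(\Lambda_0,\Lambda_t)\le t^2\Gamma(P,T)$. Now pass to the marginals of $(x_0,x_t)$. ∎

Let $\varphi(\eta)=\eta\log(2+1/\eta)$, with $\varphi(0)=0$. This function is increasing, and $\varphi(c\eta)\le c\varphi(\eta)$ for $c\ge1$.

**Lemma 12.** *If $\Gamma(P,L)\le\eta$ and $\Gamma(Q,L)\le\eta$, then $\Delta_{\rm FI}(L;P,Q)\le C\varphi(\eta)$.*

*Proof.* We may assume that $0<\eta\le1/2$. Let $R=(P+Q)/2$, and let $b_x=(P(x),Q(x))/(2R(x))$. This is a distribution on two points, chosen arbitrarily if $R(x)=0$. Put $v_x=\sqrt{b_x}$, a unit vector, and $c_{xy}=\sqrt{R(x)L(x,y)}$.

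The assumption gives $\sum_{x,y}|c_{xy}v_x-c_{yx}v_y|^2\le\eta$. Moreover,
$$c_{xy}|v_x-v_y|\le|c_{xy}v_x-c_{yx}v_y|+|c_{xy}-c_{yx}|\le2|c_{xy}v_x-c_{yx}v_y|.$$
Thus $\sum c_{xy}^2H^2(b_x,b_y)\le4\eta$.

The conditional mean minimizes the average KL divergence, so
$$\Delta_{\rm JS}(L;P,Q)=\min_{(b'_y)}\sum_{x,y}c_{xy}^2\,\mathrm{KL}(b_x\|b'_y).$$
Take $b'_y=(1-\eta)b_y+\eta(\frac12,\frac12)$. Then $b_x/b_y'\le2/\eta$ and $H^2(b_y,b'_y)\le2\eta$. Lemma 15(b) gives $\Delta_{\rm JS}\le12\eta(2+\log(2/\eta))$. Conclude with Lemma 8. ∎

*Proof of Proposition 3(b), Theorem 1(a) and Corollary 2.* Apply Theorem 4 to a kernel attaining $\gamma_k$. By Lemmas 7(a), 11 and 12, all $P,Q\in\mathcal M$ satisfy
$$\Delta_{\rm FI}(E;P,Q)\le8\Delta_{\rm FI}(L;P,Q)\le C\varphi(9a^4\gamma_k)\le Ca^4\varphi(\gamma_k).$$
This is Proposition 3(b). Inserting Proposition 3(a) gives Theorem 1(a).

For distributions on $k$ points and $n\ge3$, Liu et al. [1, Appx. D.1] bound the expected plug-in error of the frontier integral by $C(\sqrt{k/n}+k/n)\log n$. They prove the same bound with $C/\lambda_0$ for the expected supremum error of the frontier on $[\lambda_0,1-\lambda_0]$. Apply these bounds to $PE$ and $QE$, and add the quantization errors from Theorem 1(a) and Lemma 8. This proves Corollary 2. ∎

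## D Decision problems: universal error

Part (b) of the next lemma is Le Cam's randomization criterion [9]. The same argument proves (c).

**Lemma 13.** *(a) For a kernel $L$ on $\mathcal X$, every decision problem has $\Delta(L;\mathbf P)\le\max_i\|P_i-P_iL\|$.*

*(b) If $E$ has error at most $\delta$ in every decision problem, then some kernel $K$ satisfies $\|P-PEK\|\le\delta$ for all $P\in\mathcal M$.*

*(c) $\beta_k\le\tau_k^*$.*

*Proof.* For (a), let $u(x)\in\mathcal U$ be optimal for $\mathbf P(x)$. Using the same rule for $\mathbf PL$ gives
$$\Delta(L;\mathbf P)\le\sum_i\pi_i\sum_x(P_i-P_iL)(x)u_i(x)\le\max_i\|P_i-P_iL\|.$$

For (b) and (c), note that $\|P-PT\|$ is the maximum of $(P-PT)\phi$ over $\phi:\mathcal X\to[0,1]$. By Lemma 14, it suffices to make each finite convex combination $\sum_i\pi_i(P_i-P_iT)\phi_i$ small by a suitable $T$. The admissible kernels are $\{EK\}_K$ in (b) and $\{T:\nu(T)\le k\}$ in (c). Both sets are compact and convex.

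Consider the decision problem with $\mathcal U=\{(\phi_i(y))_i:y\in\mathcal X\}$. Given a quantizer $E$, let $K$ send each label to a point $y$ whose utility vector is optimal for that label. Then
$$\sum_i\pi_i(P_i-P_iEK)\phi_i\le D(\mathbf P)-D(\mathbf PE).$$
Use the given $E$ in (b), and the best $k$-level quantizer for this problem in (c). ∎

*Proof of Theorem 5(a).* Lemma 13(c) and the definitions give $\beta_k\le\tau_k^*\le\delta_k^*$. Let $T$ attain $\beta=\beta_k$. An average of order $s$ moves each $P\in\mathcal M$ by at most $s\beta$. Hence (1) and Lemmas 7(a) and 13(a) give $\delta^*_{2k}\le24a^2\beta$.

For the second bound, assume $\beta>0$ and take instead
$$a=\big\lceil8\beta^{-2/3}\log^{1/3}(2k)\big\rceil\ge8,\qquad\alpha=8\sqrt{\log(2k)/a}.$$
Apply Lemma 10 with $\mathcal W=\mathcal X$, and let $N=a^{-1}\sum_{t=0}^{a-1}T^t$. Each row satisfies $\|N_xT-N_x\|\le1/a$, so Lemma 9 gives $N_xe_T\le\alpha/8$. Therefore $N(x,S)\ge\frac12-\frac18-\frac1a\ge\frac14$.

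Let $M'_x=(TA)_{w_j}$ for $x\in S_j$, and $M'_x=A_x$ for $x\notin S$. Then $\|M'_x-A_x\|\le\alpha$ for all $x$. So $NM'$ moves each $P\in\mathcal M$ by at most $\alpha+2a\beta$. Also $NM'\ge\frac14EK$, where $E(x,j)=N(x,S_j)/N(x,S)$ and $K_j=(TA)_{w_j}$. It follows that
$$\delta_{2k}^*\le4\alpha+8a\beta\le C(\beta\log(2k))^{1/3}.\qquad∎$$

## E Partitions and general sample spaces

*Proof of Theorems 1(b) and 5(b).* Let $a$ be as in Theorem 4. We build the partition in rounds, starting from $U_0=\mathcal X$.

By Lemma 7(b), the restricted family $\{P1_{U_t}:P\in\mathcal M\}$ has tailored error at most $\epsilon$. So there is a kernel $T$ on $U_t$, of size at most $k$, such that every $P'=P1_{U_t}$ satisfies the following.

- For the frontier integral, $\Gamma(P',T)\le\gamma:=C\epsilon\log(k/\epsilon)$, by Proposition 3(a).
- For decision problems, $\|P'T-P'\|\le\epsilon$, by Lemma 13(c).

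Apply Theorem 4 to $T$. Declare its sets $S_j$ to be cells, and let $U_{t+1}=U_t\setminus\bigcup_jS_j$.

*Error of one round.* Let $E$ merge each $S_j$ and keep the other points of $U_t$ separate. By Theorem 4(a), $M\ge\frac12EK$, where $K$ has row $\kappa_j$ at a cell and row $M_x$ at an unmerged point $x$. The error of a partition is additive over cells, and singletons contribute nothing. By Lemma 7(a), the new cells therefore contribute at most twice the error of $M$. For the frontier integral this is at most $Ca^4\varphi(\gamma)$, by Lemmas 11 and 12. For decision problems it is at most $4a^2\epsilon$.

*Remaining mass.* In the first case, Cauchy–Schwarz and marginalization give $\|P'T-P'\|\le\sqrt{P(U_t)\gamma}$. Set $\theta=a^4\gamma$ in the first case and $\theta=a^2\epsilon$ in the second. Whenever $P(U_t)\ge\theta$, Theorem 4(b) applies to $P'/P(U_t)$ and gives $P(U_{t+1})\le\frac34P(U_t)$.

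After $r=\lceil4\log(1/\epsilon)\rceil$ rounds, every $P\in\mathcal M$ has $P(U_r)\le\max\{\theta,\epsilon\}$. Make $U_r$ the last cell. Its error is at most $\max\{\theta,\epsilon\}$, because $\psi$ is nonnegative and bounded by a convex combination of its arguments. There are at most $2kr+1$ cells, and summing their errors gives both claims. ∎

**General sample spaces.** Theorem 1, and Theorem 5 with $\tau_k^*$ in place of $\beta_k$, extend to any measurable space when $\mathcal M$ is totally bounded in total variation. Minima over quantizers become infima.

To see this, take a finite $\eta$-net of $\mathcal M$ and let $\mu$ be its average. Approximate the densities of the net by simple functions. This gives a finite partition $\mathcal A$ such that, with $K_A=\mu(\cdot\mid A)$, every $P\in\mathcal M$ satisfies $\|P-P_{\mathcal A}K\|\le3\eta$.

Values of decision problems are Lipschitz in total variation with a common constant. The frontier integral is uniformly continuous, since its continuous homogeneous $\psi$ is approximated uniformly on the simplex by Lipschitz homogeneous functions. So passing to $\mathcal A$ loses $o(1)$ as $\eta\to0$. Replacing a quantizer $E$ by $KE$ shows that the tailored error of $\{P_{\mathcal A}\}$ exceeds that of $\mathcal M$ by at most $o(1)$. Apply the finite results and let $\eta\to0$.

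## F Lower bound

*Proof of Theorem 6.* Fix an integer $s\ge3$ and let $q=16bs^3$. By Lemma 16, there is a $2q$-regular graph of girth greater than $4s$ on $n\le4(2q)^{4s+1}$ vertices. Orient its edges along Euler tours, so that every in-degree and out-degree equals $q$.

Let $T$ be the directed random walk, which is doubly stochastic. Take $\mathcal M=\{P_v\}$, indexed by the vertices, with
$$P_v=\frac1s\sum_{t=0}^{s-1}T_v^t .$$
Then $\|P_vT-P_v\|\le1/s$. Let $k=\lceil sn/q\rceil$, so that $bk\le n/(8s^2)$.

Directed walks of length $s$ from one vertex have distinct endpoints. Hence $k\ge q^{s-1}$, and in particular $s\le\log k$. Also $\log k\le\log n\le Cs\log(bs)$. Together these give
$$\frac1s\le C\,\frac{\log(b\log k)}{\log k}.$$

*Tailored error.* Draw $k$ independent uniform vertices. Let $\sigma(x)$ be the first of them that is an out-neighbor of $x$. If there is none, let $\sigma(x)$ be the first vertex drawn. The map $\sigma$ takes at most $k$ values. Viewed as a kernel, it satisfies $\mathbb E\sigma\ge(1-e^{-s})T$. By concavity and Lemma 13(a), every decision problem has
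$$\mathbb E\,\Delta(\sigma;\mathbf P)\le\Delta(\mathbb E\sigma;\mathbf P)\le1/s+e^{-s}\le2/s.$$
Thus $\tau_k^*\le2/s$.

*Universal error.* Let $\delta=\delta_{bk}^*$, let $E$ attain it, and take $K$ from Lemma 13(b). Define distributions on pairs of vertices by
$$G(v,y)=P_v(y)/n,\qquad G'(v,y)=(P_vEK)(y)/n.$$
Then $\|G-G'\|\le\delta$. Conditioning on the label writes $G'=\sum_{j\le bk}w_jG_j$ as a mixture of product distributions.

Put $\chi=\min\{G,G'\}/G'$, with $\chi=0$ where $G'=0$, and let $t_j=\mathbb E_{G_j}\chi$. Then
$$\sum_jw_jt_j\ge1-\delta,\qquad w_j\chi G_j\le G.\tag{5}$$

Let $(v,y)$ and $(v',y')$ be independent with law $G_j$. Two applications of Cauchy–Schwarz give
$$t_j^4\le\mathbb E\big[\chi(v,y)\chi(v',y')\chi(v,y')\chi(v',y)\big].\tag{6}$$
If the product is positive, each of the four pairs is joined by a unique directed path of length less than $s$. By the girth condition, the union of these paths is a tree.

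We claim that the paths $v\to y$ and $v'\to y'$ then share a vertex. Otherwise an edge of the tree separates them. The paths $v\to y'$ and $v'\to y$ would cross that edge in opposite directions, contradicting its orientation.

Under $G$, the path is a walk with at most $s$ positions, each uniformly distributed. It therefore meets a fixed set of at most $s$ vertices with probability at most $s^2/n$. In (6), fix $(v,y)$ and use the second inequality of (5) to integrate over $(v',y')$. This gives $w_jt_j^4\le t_js^2/n$. Jensen's inequality now yields
$$(1-\delta)^3\le\sum_jw_jt_j^3\le\frac{bks^2}n\le\frac18 .$$
Hence $\delta\ge1/2$. Finally, $k\to\infty$ as $s\to\infty$. ∎

## G Technical lemmas

**Lemma 14 (Minimax theorem [19]).** *Let $\{F_i\}$ be any family of continuous convex functions on a compact convex subset of a Euclidean space. If every finite convex combination of them has minimum at most $c$, then some point satisfies $F_i\le c$ for all $i$.*

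**Lemma 15.** *(a) For all finite measures, $C^{-1}H^2\le\mathrm{JS}\le CH^2$.*

*(b) For distributions with $P\le cQ$, $\mathrm{KL}(P\|Q)\le(2+\log c)H^2(P,Q)$.*

*Proof.* Both facts are standard. For (a), the ratio of the summands depends only on $p/q$ and extends to a positive continuous function on $[0,\infty]$.

For (b), it suffices to show that
$$F(u)=\big(2+2\max\{\log u,0\}\big)(u-1)^2-(2u^2\log u-u^2+1)\ge0,$$
and then to sum against $Q$ with $u=\sqrt{P/Q}$. We have $F(1)=0$. For $u<1$, $F'(u)=4(u-1-u\log u)\le0$. For $u>1$, $F'(u)=4(u-1-\log u)+2(u+1/u-2)\ge0$. ∎

**Lemma 16 (Erdős–Sachs [20]).** *For all integers $d,g\ge3$, there is a $d$-regular graph of girth at least $g$ with at most $4d^g$ vertices.*
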